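\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}

\begin{document}

\title[A short proof of the convergence of CAVI]{A short proof of the convergence of Coordinate Ascent Variational Inference for log-concave measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Arnese and Lacker proved that sequential Coordinate Ascent Variational Inference (CAVI) converges for log-concave targets, at rate $O(1/n)$ if the potential has Lipschitz gradient, and exponentially fast if it is also strongly convex. We give a short proof of their theorem. Every part follows from one inequality for a sweep of the algorithm, together with the observation that each updated factor is bounded pointwise by a constant multiple of the corresponding marginal of the target. Neither Wasserstein subdifferential calculus nor an analysis of stationary points is needed. The same argument gives the $O(1/n)$ rate without smoothness, and reduces the dependence on the condition number in the exponential rate from quadratic to linear.
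\end{abstract}

\maketitle

\section{Introduction}

Mean field variational inference (MFVI) replaces a probability measure $\rho$ that is hard to compute with by the product measure nearest to it in relative entropy. The standard way to look for this product measure is Coordinate Ascent Variational Inference (CAVI), which sweeps through the factors and optimizes each one exactly with the others frozen. See \cite{Blei} for a survey.

Arnese and Lacker \cite{AL} proved that CAVI converges when $\rho$ is log-concave, by treating it as block coordinate descent for a geodesically convex function on Wasserstein space. They give separate arguments for the convex, smooth and strongly convex cases, each resting on the subdifferential calculus of \cite{AGS}. The purpose of this note is to derive all three cases from one inequality. From optimal transport we need only Brenier's theorem and the displacement convexity of entropy.

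\subsection{Setting and main results}

Split $\R^k=\R^{k_1}\times\cdots\times\R^{k_d}$ into $d$ blocks and write $x=(x^1,\ldots,x^d)$. We write $x=(x^i,x^{-i})$ to single out block $i$, and $\nabla_i$ for the gradient in that block. The corresponding marginals of a measure $\mu$ are $\mu^i$ and $\mu^{-i}$. A \emph{product measure} is a probability measure of the form $\mu^1\otimes\cdots\otimes\mu^d$. A measure and its Lebesgue density are denoted by the same letter, and $\W_2$ is the quadratic Wasserstein distance.

The target is $\rho\propto e^{-\psi}$, where $\psi:\R^k\to\R$ is convex and $e^{-\psi}$ is integrable. Adding a constant to $\psi$ affects nothing below, so we take $\rho=e^{-\psi}$. Let $H(\mu\,\|\,\nu)=\int\log\frac{d\mu}{d\nu}\,d\mu$, with the value $+\infty$ unless $\mu\ll\nu$, and abbreviate $H(\mu)=H(\mu\,\|\,\rho)$. The MFVI problem is
\begin{equation}\label{MFVI}
\inf\{H(\mu):\mu\text{ is a product measure}\}.
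\end{equation}
To \emph{update block $i$} of a product measure $\mu$ is to replace $\mu^i$ by the probability density proportional to $e^{-f}$, where
\begin{equation}\label{update}
f(x^i)=\int\psi(x^i,y)\,\mu^{-i}(dy).
\end{equation}
Sequential CAVI starts from a product measure $\mu_0$ and obtains $\mu_{n+1}$ from $\mu_n$ by updating blocks $1,\ldots,d$ in order. During this \emph{sweep} it passes through the measures
\[
\mu_{n:i}=\mu_{n+1}^1\otimes\cdots\otimes\mu_{n+1}^i\otimes\mu_n^{i+1}\otimes\cdots\otimes\mu_n^d,\qquad 0\le i\le d.
\]

\begin{theorem}\label{main}
Suppose that for some $c>0$ and $p\ge2$,
\begin{equation}\label{growth}
|\psi(x)|\le c(1+|x|^p)\quad\text{and}\quad|\nabla\psi(x)|\le c(1+|x|^p)\quad\text{for a.e. }x,
\end{equation}
and that $\mu_0$ has finite $p$th moment. Then the iterates are well defined, $H(\mu_1)<\infty$, and \eqref{MFVI} has a minimizer. Let $\mu_*$ be any minimizer, and set $Q_n=H(\mu_n)-H(\mu_*)$.
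\begin{enumerate}
\item We have $Q_n=O(1/n)$. The sequence $(\mu_n)$ is tight, and all of its weak limit points minimize \eqref{MFVI}.
\item If $\psi$ is strictly convex, then $\mu_*$ is the only minimizer and $\mu_n\to\mu_*$ weakly.
\item Suppose $\psi$ has $L$-Lipschitz gradient, and let $m\in\{0,1\}$. Then $R_m:=\sup_{n\ge m}\W_2(\mu_n,\mu_*)$ is finite, and
\[
Q_n\le\frac{4LdR_m^2}{n}\qquad\text{for all }n>m.
\]
\item Suppose $\psi$ is $\lambda$-strongly convex and has $L$-Lipschitz gradient, where $L\ge\lambda>0$. Then $\mu_*$ is the only minimizer, and
\[
\frac\lambda2\W_2^2(\mu_n,\mu_*)\le Q_n\le\Big(1-\frac{\lambda}{Ld+\lambda}\Big)^{n-1}Q_1\qquad\text{for all }n\ge1.
\]
\end{enumerate}
\end{theorem}

This is \cite[Theorem 1.1]{AL}, with the same hypotheses and somewhat stronger conclusions. Part (1) is stated there without a rate. Part (4) is stated there with the factor $1-\lambda^2/(L^2d+\lambda^2)$, which is at least as large as ours because $\lambda\le L$.

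\begin{remark}\label{re:R}
The bound in \cite[Theorem 1.1(3)]{AL} reads
\begin{equation}\label{ALbound}
Q_n\le\Big(2+Q_1+\frac1{R\sqrt{Ld}}\Big)\frac{2R^2Ld}{n},\qquad R=\sup_{n\in\N}\W_2(\mu_n,\mu_*).
\end{equation}
Our bound is the first of its three terms. If $\N$ contains $0$, then the case $m=0$ gives \eqref{ALbound} for every $n\ge1$. If $\N$ starts at $1$, then the case $m=1$ gives it for every $n\ge2$. Under this second reading the remaining instance $n=1$ is false in general, as we show in Appendix \ref{se:appendix}.
\end{remark}

\subsection{One inequality for a sweep}

We realize a sweep as a path of random vectors $S_i\sim\mu_{n:i}$ that changes one block at a time and ends at $X\sim\mu_{n+1}$. Let $G=(\nabla_i\psi(S_i))_{i=1}^d$ collect the partial gradients met along the way, and let $Z\sim\nu$ be optimally coupled with $X$, where $\nu$ is a competing product measure. The optimality of each update gives
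\[
H(\mu_{n+1})-H(\nu)+\E D(Z,X)\le\E\langle G-\nabla\psi(X),Z-X\rangle,
\]
where $D\ge0$ is the Bregman divergence of $\psi$. At a fixed point of the algorithm the right side vanishes, which gives (2). For $\nu=\mu_*$ it is always at most a constant times $\sqrt{Q_n-Q_{n+1}}$, which gives (1). For smooth $\psi$ the constant can be taken to be $\sqrt{2Ld}\,\W_2(\mu_{n+1},\mu_*)$, which gives both (3) and (4).

The largest saving is in part (1). The proof in \cite[Section 4]{AL} uses subsequences and two nested arguments by contradiction to show that consecutive iterates have the same limits. It then shows that these limits are stationary, characterizes stationary points, and establishes enough regularity to differentiate $H$ at them. We replace all of this by the Cauchy--Schwarz inequality and the identity $Q_n-Q_{n+1}=H(\mu_n\,\|\,\mu_{n+1})$. The uniform moment bounds, obtained in \cite[Section 3]{AL} by estimating normalizing constants, come here from the pointwise bound $\mu_n^i\le e^{H(\mu_1)}\rho^i$ for $n\ge 2$, which is an application of Jensen's inequality. Finally, keeping the term $\E D(Z,X)$ makes the separate estimates of \cite[Section 6]{AL} unnecessary.

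\subsection{Related literature}

The closest work is \cite{AL}, to which we owe both the theorem and the idea of applying displacement convexity to CAVI. For smooth $\psi$, a form of the inequality above without the Bregman term appears in the proof of their Proposition 5.4. Our Proposition \ref{pr:smooth} combines their descent estimate (Proposition 5.3) with their telescoping sum, both adapted there from the Euclidean analysis of \cite{Hong}. Uniqueness of the minimizer under strict log-concavity goes back to \cite{LMY}.

Lavenant and Zanella \cite{LZ} had already dispensed with Wasserstein subdifferentials for \emph{random scan} CAVI, using only the displacement convexity of entropy, and we follow them in this. Power \cite{Power} gives a short proof for non-uniform random scans. Both arguments assume smoothness and average over the choice of block, so they do not cover the sequential algorithm. Exponential convergence of sequential CAVI is proved for two blocks in \cite{BPY}, and for any number of blocks, by a short contraction argument, in \cite{CCP}. These results require the interaction between blocks to be weak, which Theorem \ref{main} does not.

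Several of our ingredients are familiar from other settings. The Jensen step in Lemma \ref{le:update} is the usual evidence lower bound \cite{Blei} with one block frozen. Lemma \ref{le:tangent} is an instance of the above-tangent inequality for entropy (see \cite{Cordero}). The idea of combining an exact entropy decrement with a Pinsker-type inequality to get an $O(1/n)$ rate is borrowed from the analysis of Sinkhorn's algorithm \cite{DGK,GN}.

\subsection*{Outline of the paper}
Section \ref{se:prelim} lists the standard facts that we use. Section \ref{se:cavi} proves the pointwise bound and the inequality for a sweep. Parts (1) and (2) of Theorem \ref{main} are deduced in Section \ref{se:convex}, and parts (3) and (4) in Section \ref{se:smooth}. The appendix contains the example mentioned in Remark \ref{re:R} and plays no role in the proof.

\section{Convexity, entropy and transport}\label{se:prelim}

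The hypotheses of Theorem \ref{main} are in force from now on.

\subsection{Convex functions}
Since $\psi$ is convex and $e^{-\psi}$ is integrable, there are $\alpha\in\R$ and $\beta>0$ with $\psi(x)\ge\alpha+\beta|x|$ for all $x$ \cite[Lemma 1]{CS}. In particular, $\rho$ has finite moments of all orders. By convexity, $\psi$ is continuous, so its bound in \eqref{growth} holds everywhere. It is also differentiable almost everywhere, with gradient equal to its weak gradient. At a point $x$ of differentiability let
\[
D(y,x)=\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle\ge0.
\]
If $\psi$ is strictly convex, then $D(y,x)>0$ for $y\ne x$. If it is $\lambda$-strongly convex, then $D(y,x)\ge\frac\lambda2|y-x|^2$. If it has $L$-Lipschitz gradient, then by \cite[Theorem 5.8]{Beck},
\begin{equation}\label{coco}
|\nabla\psi(y)-\nabla\psi(x)|^2\le2L\,D(y,x).
\end{equation}

\subsection{Entropy}
The sublevel sets of $H$ are weakly compact, and $\int g\,d\mu\le H(\mu)+\log\int e^g\,d\rho$ for measurable $g$ bounded below \cite[Proposition 2.3 and Lemma 2.4]{BD}. Write $h(\mu)=\int\log\mu\,d\mu$, with $h(\mu)=+\infty$ if $\mu$ has no density. For a product measure $\mu$ with $H(\mu)<\infty$,
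\begin{equation}\label{composite}
H(\mu)=\int\psi\,d\mu+\sum_{i=1}^dh(\mu^i),\qquad\text{and every term is finite.}
\end{equation}
Indeed, the choice $g=\psi/2$ shows that $\psi\in L^1(\mu)$. Hence $\sum_i\log\mu^i=\log(\mu/\rho)-\psi$ lies in $L^1(\mu)$, and by Fubini's theorem so does each summand.

For probability densities $\mu$ and $\nu$, the inequality $1-s\le-\log s$ gives the Hellinger bound
\begin{equation}\label{hellinger}
\int(\sqrt\mu-\sqrt\nu)^2\,dx=2\int\big(1-\sqrt{\nu/\mu}\big)\,d\mu\le H(\mu\,\|\,\nu).
\end{equation}
Factoring $\mu-\nu=(\sqrt\mu-\sqrt\nu)(\sqrt\mu+\sqrt\nu)$ and applying Cauchy--Schwarz, we get
\begin{equation}\label{pinsker}
\Big(\int g\,d(\mu-\nu)\Big)^2\le2H(\mu\,\|\,\nu)\int g^2\,d(\mu+\nu),\qquad g\in L^2(\mu+\nu).
\end{equation}

\subsection{Optimal transport}
The first assertion below is Brenier's theorem \cite[Theorem 2.12]{Villani}. The second is McCann's displacement convexity of entropy \cite{McCann}; see also \cite[Proposition 9.3.9]{AGS}.

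\begin{theorem}\label{th:OT}
Let $\sigma_0,\sigma_1$ be probability measures on a Euclidean space with finite second moments. Suppose $\sigma_0$ has a density, and let $U\sim\sigma_0$. There is an a.e.\ unique map $T$, the Brenier map, such that $T(U)\sim\sigma_1$ and $\E|T(U)-U|^2=\W_2^2(\sigma_0,\sigma_1)$. For $0<t<1$, the law $\sigma_t$ of $(1-t)U+tT(U)$ satisfies
\[
-\infty<h(\sigma_t)\le(1-t)h(\sigma_0)+th(\sigma_1).
\]
\end{theorem}

Any coupling of two product measures induces couplings of their factors. Therefore, coupling the factors optimally and independently gives an optimal coupling of the products.

\section{The CAVI algorithm}\label{se:cavi}

Call a probability measure \emph{regular} if it has finite moments of all orders and $h$ is finite at it. By \eqref{growth}, $H$ is finite at every regular measure on $\R^k$.

If $\mu^{-i}$ has finite $p$th moment, then the function in \eqref{update} satisfies $\alpha+\beta|x^i|\le f(x^i)\le C(1+|x^i|^p)$ for some $C$, so $e^{-f}$ normalizes to a regular measure. By induction, the iterates are well defined and $\mu_n^i$ is regular for all $n\ge1$ and all $i$. In particular, $H(\mu_1)<\infty$.

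\subsection{Domination by the marginals of the target}

\begin{lemma}\label{le:update}
Let $\mu$ be a product measure with $H(\mu)<\infty$. Then the update $\eta\propto e^{-f}$ of block $i$ is well defined, and
\[
H(\mu)-H(\eta\otimes\mu^{-i})=H(\mu^i\,\|\,\eta),\qquad\eta\le e^{H(\mu)}\rho^i.
\]
\end{lemma}

\begin{proof}
By \eqref{composite}, $h(\mu^{-i})$ is finite and $f<\infty$ holds $\mu^i$-a.e. Jensen's inequality gives
\[
e^{-f(x^i)-h(\mu^{-i})}=\exp\int\log\frac{\rho(x^i,y)}{\mu^{-i}(y)}\,\mu^{-i}(dy)\le\int\rho(x^i,y)\,dy=\rho^i(x^i).
\]
The left side thus has a finite and positive integral $e^{-a}$, and $\eta=e^{a-f-h(\mu^{-i})}\le e^a\rho^i$. For any probability density $\sigma$ on $\R^{k_i}$, integrating first in $x^{-i}$ yields
\[
H(\sigma\otimes\mu^{-i})=\int\big(\log\sigma+f+h(\mu^{-i})\big)\,d\sigma=H(\sigma\,\|\,\eta)+a.
\]
(Fubini's theorem applies because the integrand of a relative entropy has integrable negative part.) Taking $\sigma=\eta$ and $\sigma=\mu^i$ proves the identity and shows that $a\le H(\mu)$.
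\end{proof}

\begin{corollary}\label{co:basic}{\ }
\begin{enumerate}
\item A minimizer of \eqref{MFVI} exists. Every minimizer is regular and is unchanged by every update.
\item For $n\ge1$ and $0\le i\le d$, we have $H(\mu_{n:i}\,\|\,\mu_{n+1})\le Q_n-Q_{n+1}$.
\item Each moment of $\mu_{n:i}$ is bounded uniformly in $n\ge1$ and $0\le i\le d$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) A minimizer $\mu_*$ exists because $H$ has weakly compact sublevel sets and the product measures form a weakly closed set. No update can lower $H(\mu_*)$, so Lemma \ref{le:update} forces $\mu_*^i=\eta\le e^{H(\mu_*)}\rho^i$. Together with \eqref{composite}, this shows that $\mu_*$ is regular.

(2) By Lemma \ref{le:update}, $Q_n-Q_{n+1}=\sum_jH(\mu_n^j\,\|\,\mu_{n+1}^j)$. The terms with $j>i$ add up to $H(\mu_{n:i}\,\|\,\mu_{n+1})$.

(3) Updates do not increase $H$, so Lemma \ref{le:update} gives $\mu_n^j\le e^{H(\mu_1)}\rho^j$ for all $n\ge2$ and all $j$. Both $\rho$ and $\mu_1$ have finite moments of all orders.
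\end{proof}

\subsection{The inequality for a sweep}\label{se:sweep}

Fix $n\ge1$ and a regular product measure $\nu$. If $\psi$ has Lipschitz gradient, we also allow $n=0$. Let $X\sim\mu_{n+1}$. Let $Y^i$ and $Z^i$ be the images of $X^i$ under the Brenier maps from $\mu_{n+1}^i$ to $\mu_n^i$ and to $\nu^i$, respectively. The triples $(X^i,Y^i,Z^i)$ are independent across $i$. With $\|\cdot\|$ denoting the $L^2$ norm of a random vector,
\[
\|Y-X\|=\W_2(\mu_{n+1},\mu_n),\qquad\|Z-X\|=\W_2(\mu_{n+1},\nu).
\]
Define
\[
S_i=(X^1,\ldots,X^i,Y^{i+1},\ldots,Y^d)\sim\mu_{n:i},\qquad G=\big(\nabla_1\psi(S_1),\ldots,\nabla_d\psi(S_d)\big).
\]
Note that $S_d=X$, and that $G$ does not depend on $\nu$. The gradient $\nabla\psi(S_i)$ exists a.s.\ and is square integrable. For $n\ge1$ this is because $\mu_{n:i}$ is regular, and for $n=0$ it is because $\nabla\psi$ is Lipschitz.

\begin{lemma}\label{le:tangent}
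For each $i$, we have $h(\mu_{n+1}^i)-h(\nu^i)\le\E\langle G^i,Z^i-X^i\rangle$.
\end{lemma}

\begin{proof}
Let $\sigma_t$ be the law of $X^i+t(Z^i-X^i)$. Then $\sigma_0=\mu_{n+1}^i\propto e^{-f}$, where $f(x^i)=\E\psi(x^i,S_i^{-i})$. By Theorem \ref{th:OT} and the independence of $(X^i,Z^i)$ from $S_i^{-i}$, for $0<t<1$,
\begin{align*}
0\le H(\sigma_t\,\|\,\sigma_0)&=h(\sigma_t)-h(\sigma_0)+\int f\,d(\sigma_t-\sigma_0)\\
&\le t\big(h(\nu^i)-h(\mu_{n+1}^i)\big)+\E\big[\psi\big(X^i+t(Z^i-X^i),S_i^{-i}\big)-\psi(S_i)\big].
\end{align*}
Divide by $t$ and let $t\downarrow0$. The difference quotients of $\psi$ are integrable by \eqref{growth}, and by convexity they decrease a.s.\ to $\langle G^i,Z^i-X^i\rangle$. The claim follows by monotone convergence.
\end{proof}

\begin{proposition}\label{pr:sweep}
With the notation above,
\begin{equation}\label{sweep}
H(\mu_{n+1})-H(\nu)+\E D(Z,X)\le\E\langle G-\nabla\psi(X),Z-X\rangle.
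\end{equation}
\end{proposition}

\begin{proof}
By the definition of $D$, we have $\E[\psi(X)-\psi(Z)+D(Z,X)]=-\E\langle\nabla\psi(X),Z-X\rangle$. Add the $d$ inequalities of Lemma \ref{le:tangent} and use \eqref{composite}.
\end{proof}

\section{The general convex case}\label{se:convex}

Both $O(1/n)$ rates come from the following standard induction step.

\begin{lemma}\label{le:recursion}
Let $n\ge1$ and $K\ge0$. If $Q_{n+1}^2\le\frac K2(Q_n-Q_{n+1})$ and $Q_n\le\frac Kn$, then $Q_{n+1}\le\frac K{n+1}$.
\end{lemma}

\begin{proof}
Otherwise $\frac{K^2}{(n+1)^2}<Q_{n+1}^2\le\frac K2\big(\frac Kn-\frac K{n+1}\big)=\frac{K^2}{2n(n+1)}$, which is impossible as $2n\ge n+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1)]
Let $n\ge1$ and take $\nu=\mu_*$ in Section \ref{se:sweep}. Write $Z^i=T^i(X^i)$, and set $g_i(x)=\langle\nabla_i\psi(x),T^i(x^i)-x^i\rangle$. Since $S_i$ and $X$ have the same $i$th block, \eqref{sweep} gives
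\[
0\le Q_{n+1}\le\sum_{i=1}^d\E[g_i(S_i)-g_i(X)]=\sum_{i=1}^d\int g_i\,d(\mu_{n:i}-\mu_{n+1}).
\]
For $j\in\{i,d\}$ we have $\int g_i^2\,d\mu_{n:j}\le\big(\E|\nabla\psi(S_j)|^4\,\E|Z-X|^4\big)^{1/2}$, which is bounded uniformly in $n$ by \eqref{growth} and Corollary \ref{co:basic}(1,3). Thus \eqref{pinsker} and Corollary \ref{co:basic}(2) give
\[
Q_{n+1}^2\le\tfrac K2(Q_n-Q_{n+1})
\]
for a constant $K$ independent of $n$. Enlarge $K$ so that $K\ge Q_1$. Then $Q_n\le K/n$ for all $n\ge1$ by Lemma \ref{le:recursion}. The sequence $(\mu_n)$ is tight by Corollary \ref{co:basic}(3). Since $Q_n\to0$ and $H$ is weakly lower semicontinuous, its limit points are minimizers.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
Apply \eqref{sweep} to the algorithm started at $\mu_*$. By Corollary \ref{co:basic}(1) all of its iterates equal $\mu_*$, so $Y=X$ and $G=\nabla\psi(X)$. Hence, for every regular product measure $\nu$,
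\begin{equation}\label{fixed}
\E D(Z,X)\le H(\nu)-H(\mu_*),\qquad\text{where }X\sim\mu_*,\ Z\sim\nu.
\end{equation}
If $\nu$ is also a minimizer, then it is regular and $D(Z,X)=0$ a.s. Strict convexity forces $Z=X$ a.s., so $\nu=\mu_*$. By part (1), the tight sequence $(\mu_n)$ has $\mu_*$ as its only limit point.
\end{proof}

\section{The Lipschitz gradient case}\label{se:smooth}

In this section $\psi$ has $L$-Lipschitz gradient, and we keep the notation of Section \ref{se:sweep}.

\begin{proposition}\label{pr:smooth}
For $n\ge1$, we have $\|G-\nabla\psi(X)\|^2\le2Ld\,(Q_n-Q_{n+1})$.
\end{proposition}

\begin{proof}
The vector $S_{j-1}-S_j$ equals $Y^j-X^j$ in block $j$ and vanishes elsewhere. Lemma \ref{le:tangent} with $\nu=\mu_n$, for which $Z=Y$, therefore gives
\[
\E D(S_{j-1},S_j)=\E[\psi(S_{j-1})-\psi(S_j)]-\E\langle G^j,Y^j-X^j\rangle\le H(\mu_{n:j-1})-H(\mu_{n:j}).
\]
By telescoping, Cauchy--Schwarz and \eqref{coco},
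\begin{align*}
\|G-\nabla\psi(X)\|^2&=\sum_{i=1}^d\Big\|\sum_{j>i}\big(\nabla_i\psi(S_{j-1})-\nabla_i\psi(S_j)\big)\Big\|^2\le d\sum_{j=1}^d\|\nabla\psi(S_{j-1})-\nabla\psi(S_j)\|^2\\
&\le2Ld\sum_{j=1}^d\E D(S_{j-1},S_j)\le2Ld\,(Q_n-Q_{n+1}).\qedhere
\end{align*}
\end{proof}

Suppose $\psi$ is $\lambda$-strongly convex, where $\lambda=0$ is allowed. Combining Proposition \ref{pr:smooth} with \eqref{sweep} for $\nu=\mu_*$, we obtain for $n\ge1$
\begin{equation}\label{both}
Q_{n+1}+\frac\lambda2w^2\le w\sqrt{2Ld\,(Q_n-Q_{n+1})},\qquad\text{where }w=\W_2(\mu_{n+1},\mu_*).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(3)]
The radius $R_m$ is finite by Corollary \ref{co:basic}(1,3) and because $\mu_0$ has finite second moment. Let $K=4LdR_m^2$. Then \eqref{both} with $\lambda=0$ gives $Q_{n+1}^2\le\frac K2(Q_n-Q_{n+1})$ for all $n\ge1$. By Lemma \ref{le:recursion}, it remains to check that $Q_{m+1}\le K/(m+1)$. For the sweep $n=m$, use $|G^i-\nabla_i\psi(X)|\le L|Y-X|$ in \eqref{sweep} to get
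\[
Q_{m+1}\le L\sqrt d\,\W_2(\mu_{m+1},\mu_m)\,\W_2(\mu_{m+1},\mu_*)\le2L\sqrt d\,R_m^2\le\frac K2\le\frac K{m+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(4)]
Uniqueness follows from part (2). The first inequality follows from \eqref{fixed} with $\nu=\mu_n$, since $D(Z,X)\ge\frac\lambda2|Z-X|^2$. For the second, the bound $ws-\frac\lambda2w^2\le s^2/(2\lambda)$ turns \eqref{both} into $Q_{n+1}\le\frac{Ld}\lambda(Q_n-Q_{n+1})$. This says that $Q_{n+1}\le\big(1-\frac\lambda{Ld+\lambda}\big)Q_n$ for all $n\ge1$.
\end{proof}

\appendix

\section{The first iterate}\label{se:appendix}

We show that \eqref{ALbound} can fail at $n=1$ if $R$ is read as $R_1$. Let $\gamma_N$ be the standard Gaussian measure on $\R^N$.

We first build a measure that is close to $\gamma_N$ in $\W_2$ but not in entropy. Fix a nonzero $b\in C_c^\infty(\R)$. For small $\varepsilon>0$, the map $\tau(s)=s+\varepsilon^4b(s/\varepsilon)$ is an increasing diffeomorphism of $\R$. It pushes $\sigma=e^{-v}\gamma_1$ forward to $\gamma_1$, where $v(s)=\frac12(\tau(s)^2-s^2)-\log\tau'(s)$. The function $v$ is supported in $\{|s|\le C\varepsilon\}$, and uniformly in $s$ we have $v(s)=-\varepsilon^3b'(s/\varepsilon)+O(\varepsilon^5)$ and $v''(s)=O(\varepsilon)$. Using \eqref{hellinger}, we find for some $c'>0$ that
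\[
\W_2^2(\sigma,\gamma_1)\le\int(\tau(s)-s)^2\,\sigma(ds)=O(\varepsilon^9),\qquad H(\sigma\,\|\,\gamma_1)\ge\int(e^{-v/2}-1)^2\,d\gamma_1\ge c'\varepsilon^7.
\]
Let $N=\lceil\varepsilon^{-8}\rceil$ and $\eta=\sigma^{\otimes N}$. Both $\W_2^2$ and relative entropy are additive over products, so we may fix $\varepsilon$ such that
\[
|v''|\le\tfrac14,\qquad\W_2(\eta,\gamma_N)\le\tfrac1{20},\qquad H(\eta\,\|\,\gamma_N)\ge1.
\]

Let $u(x)$ be $\sum_{j=1}^Nv(x_j)$ minus its mean under $\eta$. Take two blocks $x\in\R^N$ and $y\in\R$, and set, up to a normalizing constant,
\[
\psi(x,y)=\tfrac12|x|^2+\tfrac12y^2+u(x)\sin(\delta y).
\]
Since $u$ and $\nabla u$ are bounded, $\frac12I\le\nabla^2\psi\le2I$ for small $\delta>0$. We may thus take $\lambda=\frac12$ and $L=d=2$. Let $\mu_0$ be the point mass at $(0,\pi/(2\delta))$. The first three updates give $\mu_1^1=\eta$, $\mu_1^2=\gamma_1$ and $\mu_2^1=\gamma_N$. In particular $\mu_{1:1}=\gamma_{N+1}$, and by Lemma \ref{le:update},
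\[
Q_1\ge H(\mu_1)-H(\mu_{1:1})=H(\eta\,\|\,\gamma_N)\ge1.
\]
On the other hand, $H(\gamma_{N+1})=\log\int e^{-u(x)\sin(\delta y)}\,d\gamma_{N+1}\to0$ as $\delta\to0$. Since $H(\mu_n)\le H(\gamma_{N+1})$ for $n\ge2$, \eqref{fixed} shows that $\gamma_{N+1}$ and all $\mu_n$ with $n\ge2$ lie within $\W_2$-distance $2\sqrt{H(\gamma_{N+1})}$ of $\mu_*$. Also $\W_2(\mu_1,\gamma_{N+1})\le\frac1{20}$, so $0<R_1\le\frac1{10}$ for small $\delta$. The right side of \eqref{ALbound} with $n=1$ and $R=R_1$ is then
\[
16R_1^2+4R_1+8R_1^2Q_1\le0.56+0.08\,Q_1<Q_1.
\]

\end{document}
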